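\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{myprobl}{Problem}

\newcommand{\N}{\mathcal{N}}
\newcommand{\piL}{\pi^L_{\min}}
\newcommand{\piU}{\pi^U_{\min}}
\newcommand{\usig}{\underline{\sigma}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Adversarial Robustness\\
Guarantees for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) classifiers can be certified against adversarial
perturbations by branch and bound. The main theorem of Patan\`e et al.\ states
that the lower and upper bounds used in this scheme are $\epsilon$-close on all
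sufficiently small input regions. In this paper we give a shorter proof, for
the same bounds and the same discretisation of the latent space. We exhibit one
function, of integral close to one, that lies below every Gaussian density
admitted on a small region. The theorem then follows from a one-line estimate,
with no cell-by-cell limit argument. The proof is self-contained and yields an
explicit error bound that does not grow with the number of cells.
\end{abstract}

\section{Introduction}

A classifier is adversarially robust at a test point if no small perturbation
of that point changes its decision. For a Gaussian process (GP) classifier,
robustness can be certified by bounding the class probabilities over the set of
allowed perturbations. \citet{patane2021} do so with a branch-and-bound scheme.
On each input region they enclose the posterior mean and variance in intervals,
cut the latent space into $M$ cells, and minimise the Gaussian mass of each cell
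separately. Their main theorem asserts that, for a suitable partition, the
resulting bound is accurate to within $\epsilon$ on all small regions.

The difficulty is that different cells are minimised by different Gaussians.
The original proof keeps track of all $M$ minimisers. A chain of inequalities
bounds the error by $1/M$ plus $M$ differences of Gaussian integrals, and each
difference is sent to zero by continuity. These limits must hold uniformly in
the position of the region, also on the unbounded cells, and the radius they
give is not explicit and depends on the partition.

In this work, we replace the $M$ minimisers by a single function that lies
below all of them. The only thing left to estimate is the integral of that
function, which is a Gaussian tail. Our contributions are these:
\begin{itemize}
  \item We prove the convergence theorem of \citet[Section 6]{patane2021}
  without using any of their lemmas. About the standard normal density we need
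  only that it is even, decreasing on $[0,\infty)$ and at most $1/2$.
  \item We obtain, from the same argument, an explicit error bound in which the
  partition and the input region contribute separate terms.
\end{itemize}

Sections \ref{sec:background} and \ref{sec:problem} fix the setting. The whole
proof consists of Lemma \ref{lem:minorant} in Section \ref{sec:density},
Proposition \ref{prop:gap} in Section \ref{sec:bounds}, and the choice of
parameters in Theorem \ref{thm:main} in Section \ref{sec:bnb}. Appendix
\ref{app:extra} contains two extensions that the proof does not use.

\subsection{Related Works}

The closest work is \citet{patane2021}, from which we take the statement, the
bounds and the partition into cells of equal height. Our comparisons refer to
its arXiv version. The discretised bound, and a convergence theorem for
Lipschitz mean and variance, appeared earlier in \citet{blaas2020}.
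\citet{smith2023} give guarantees of a different kind against $\ell_0$ attacks,
and \citet{tang2026} prove convergence of a branch-and-bound method for the
posterior mean alone. The passage from uniformly convergent bounds to finite
termination is standard \citep{balakrishnan1991}.

Placing one measure below a whole family of distributions is Doeblin's
minorisation, a classical device for Markov chains, and the sum of the minimal
cell masses is a Doeblin coefficient; see \citet{makur2023} for the history and
\citet{lee2026} for general spaces. The device is therefore not new. What we
add is its use for this theorem, which we have not seen elsewhere.

\section{Bayesian Classification with Gaussian Processes}\label{sec:background}

Let $T\subseteq\mathbb{R}^d$ be a compact box. A two-class GP with a Gaussian
posterior approximation assigns to $x\in T$ a latent mean $\bar\mu(x)$ and
variance $\bar\Sigma(x)$. It predicts the first class with probability
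\begin{equation}\label{eq:pi}
  \pi(x)=\Pi\big(\bar\mu(x),\bar\Sigma(x)\big),\qquad
  \Pi(\mu,\Sigma)=\int_{\mathbb{R}}\sigma(\xi)\,\N(\xi\,|\,\mu,\Sigma)\,d\xi .
\end{equation}
Here $\N(\xi\,|\,\mu,s^2)=s^{-1}\phi(|\xi-\mu|/s)$, with $\phi$ the standard
normal density. The link $\sigma:\mathbb{R}\to[0,1]$ is any continuous
non-decreasing function, such as the probit or the logistic sigmoid, and
$\sigma(\pm\infty)$ denote its limits.

As in \citet{patane2021}, the functions $\bar\mu$ and $\bar\Sigma$ are
continuous and $\bar\Sigma>0$. Continuity comes from their standing assumptions
on the prior, and positivity is needed for the density in Equation
\eqref{eq:pi} to exist.\footnote{If zero variance is admitted and read as a
point mass, the theorem can fail. Appendix \ref{app:degenerate} determines when
it survives.}

\section{Problem Formulation}\label{sec:problem}

The quantity to be computed is $\pi_{\min}(T)=\min_{x\in T}\pi(x)$. The maximum
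reduces to this, because $1-\pi$ has the form \eqref{eq:pi} with link
$1-\sigma(-\xi)$ and mean $-\bar\mu$. For each box $R\subseteq T$ we are given
bounds on the mean and variance, that is, a rectangle
\[
  B_R=[\mu^L_R,\mu^U_R]\times[\Sigma^L_R,\Sigma^U_R]
  \quad\text{containing}\quad\big(\bar\mu(x),\bar\Sigma(x)\big)
  \quad\text{for all }x\in R .
\]

\begin{mydef}[Discretised Bounds]\label{def:bounds}
Let $\mathcal{S}$ be a finite partition of $\mathbb{R}$ into intervals
$S_l=(a_l,b_l]\cap\mathbb{R}$, and let $\bar x$ be any point of $R$. Set
\begin{equation}\label{eq:bounds}
  \piU(R)=\pi(\bar x),\qquad
  \piL(R)=\sum_l\sigma(a_l)\,q_l,\qquad
  q_l=\min_{(\mu,\Sigma)\in B_R}\int_{S_l}\N(\xi\,|\,\mu,\Sigma)\,d\xi .
\end{equation}
The \emph{height} of $\mathcal{S}$ is
$h(\mathcal{S})=\max_l\big(\sigma(b_l)-\sigma(a_l)\big)$.
\end{mydef}

The bounds in Equation \eqref{eq:bounds} are those of the original theorem. If
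$\Sigma^L_R\le0$, any valid lower bound, such as $0$, may serve as $\piL(R)$;
we will see that this case does not occur for small $R$. Cutting $\mathbb{R}$
at one preimage of each of the values $1/M,\dots,(M-1)/M$ that $\sigma$ attains
gives a partition $\mathcal{S}_M$ with $h(\mathcal{S}_M)\le1/M$. For an
invertible link onto $(0,1)$, this is the partition of \citet{patane2021}.

\begin{myprobl}[Uniform Convergence of the Bounds]\label{prob:main}
Given $\epsilon>0$, find a partition for which $|\piU(R)-\piL(R)|\le\epsilon$
on all boxes $R\subseteq T$ of sufficiently small diameter.
\end{myprobl}

\subsection{Outline of the Approach}

The value $\piU(R)$ is the integral of a product: the link times a Gaussian
density. We lower the first factor to a step function, and the second to a
function $g$ that lies below every density with parameters in $B_R$. The
integral of the new product is at most $\piL(R)$. The first change costs at
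most the height of the partition, and the second at most $1-\int g$.

\section{Bounding the Posterior Density}\label{sec:density}

We measure a rectangle $B=[\mu^L,\mu^U]\times[\Sigma^L,\Sigma^U]$ with
$\Sigma^U>0$ by its \emph{relative width}
\[
  w(B)=\frac{\Sigma^U-\Sigma^L}{\Sigma^U}+\frac{\mu^U-\mu^L}{2\sqrt{\Sigma^U}} .
\]
Note that $w(B)<1$ forces $\Sigma^L>0$. The next lemma says that the Gaussians
with parameters in $B$ share all but $w(B)$ of their mass.

\begin{lemma}\label{lem:minorant}
If $\Sigma^L>0$, there is a function $g_B\ge0$ such that
$g_B\le\N(\cdot\,|\,\mu,\Sigma)$ for all $(\mu,\Sigma)\in B$ and
$\int g_B\ge1-w(B)$.
\end{lemma}

\begin{proof}
Write $B=[c-\rho,c+\rho]\times[s_L^2,s_U^2]$ with $0<s_L\le s_U$. Since $\phi$
decreases on $[0,\infty)$, every $(\mu,s^2)\in B$ satisfies
\[
  \frac1s\,\phi\Big(\frac{|\xi-\mu|}{s}\Big)\;\ge\;
  \frac1{s_U}\,\phi\Big(\frac{|\xi-c|+\rho}{s_L}\Big)\;=:\;g_B(\xi).
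\]
Changing variables on each side of $c$, and then using $\phi\le1/2$ and
$s_L/s_U\ge s_L^2/s_U^2$, we get
\[
  \int g_B=\frac{s_L}{s_U}\int_{|t|\ge\rho/s_L}\phi(t)\,dt
  \;\ge\;\frac{s_L}{s_U}-\frac{\rho}{s_U}\;\ge\;1-w(B). \qedhere
\]
\end{proof}

\section{Bounds on Adversarial Robustness}\label{sec:bounds}

Because one function serves for all cells, the sum in Equation
\eqref{eq:bounds} can be compared with a single integral.

\begin{proposition}\label{prop:gap}
If $\Sigma^L_R>0$, then for every partition $\mathcal{S}$ and every
$(\mu,\Sigma)\in B_R$,
\[
  0\;\le\;\Pi(\mu,\Sigma)-\piL(R)\;\le\;h(\mathcal{S})+w(B_R).
\]
\end{proposition}

\begin{proof}
Let $p=\N(\cdot\,|\,\mu,\Sigma)$ and $g=g_{B_R}$, and let $\usig$ be the step
function equal to $\sigma(a_l)$ on $S_l$, so that $0\le\usig\le\sigma\le1$.
From $\int_{S_l}g\le q_l\le\int_{S_l}p$ we have
$\int\usig g\le\piL(R)\le\int\sigma p$. Hence
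\begin{equation}\label{eq:key}
  0\;\le\;\int\sigma p-\piL(R)
  \;\le\;\int(\sigma-\usig)\,p+\int\usig\,(p-g)
  \;\le\;h(\mathcal{S})+1-\int g ,
\end{equation}
and $1-\int g\le w(B_R)$ by Lemma \ref{lem:minorant}.
\end{proof}

\section{Branch-and-Bound Algorithm}\label{sec:bnb}

\paragraph{Convergence}
We can now solve Problem \ref{prob:main}. The following is the theorem of
\citet[Section 6]{patane2021}. Each arrow in its hypothesis means that the
difference of the two sides tends to zero along every sequence of boxes with
vanishing diameter, or equivalently, uniformly in $R$.

\begin{theorem}\label{thm:main}
Suppose that the mean and variance bounds of a two-class GP on a box $T$
satisfy
\begin{equation}\label{eq:hyp}
  \mu^L_R\to\min_R\bar\mu,\qquad \mu^U_R\to\max_R\bar\mu,\qquad
  \Sigma^L_R\to\min_R\bar\Sigma,\qquad \Sigma^U_R\to\max_R\bar\Sigma
\end{equation}
as $\diam(R)\to0$. Then every $\epsilon>0$ admits a partition $\mathcal{S}$ and
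a radius $\bar r>0$ such that
\[
  |\piU(R)-\piL(R)|\le\epsilon
  \qquad\text{for all }R\subseteq T\text{ with }\diam(R)<\bar r .
\]
\end{theorem}

\begin{proof}
We may assume $\epsilon<1$. By Equation \eqref{eq:hyp} and the uniform
continuity of $\bar\mu$ and $\bar\Sigma$ on $T$, both side lengths of $B_R$ tend
to zero with $\diam(R)$, uniformly in $R$. As
$\Sigma^U_R\ge\min_T\bar\Sigma>0$, there is $\bar r>0$ such that
$w(B_R)\le\epsilon/2$, and in particular $\Sigma^L_R>0$, whenever
$\diam(R)<\bar r$. Take $\mathcal{S}=\mathcal{S}_M$ with
$M=\lceil2/\epsilon\rceil$ and apply Proposition \ref{prop:gap} at
$(\bar\mu(\bar x),\bar\Sigma(\bar x))$.
\end{proof}

The radius was chosen before the partition, so it works for every partition of
height at most $\epsilon/2$. The analytical bounds of \citet{patane2021} for the
probit and logistic links are covered too. Each is the value of $\Pi$ at a
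corner of $B_R$, and Proposition \ref{prop:gap} with $h(\mathcal{S})\to0$ shows
that any two values of $\Pi$ on $B_R$ differ by at most $w(B_R)$. For
regression the gap is at most $\mu^U_R-\mu^L_R$, which we have just seen tends
to zero.

\paragraph{Termination}
Branch and bound maintains a family of boxes that cover $T$, starting from
$\{T\}$. Let $L$ and $U$ be the least values of $\piL$ and $\piU$ over the
family. While $U-L>\epsilon$, a box attaining $L$ is replaced by its two halves,
which we obtain by bisecting a longest side.\footnote{\citet{patane2021} draw
the side at random. Theorem \ref{thm:main} does not involve the splitting rule,
but to deduce termination one needs diameters to vanish along every branch.
Independent uniform draws do not ensure this when $d\ge3$. In the full bisection
tree, the boxes never cut along the first coordinate form a branching process of
mean offspring $2(d-1)/d>1$, which survives with positive probability.}

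\begin{corollary}\label{cor:stop}
Under the hypothesis of Theorem \ref{thm:main}, and with its partition, this
procedure stops after finitely many steps with
$L\le\pi_{\min}(T)\le U\le L+\epsilon$.
\end{corollary}

\begin{proof}
Since $\piL(R)\le\min_R\pi\le\piU(R)$, we have $L\le\pi_{\min}(T)\le U$ at every
step. A box that is split has $\piU(R)-\piL(R)\ge U-L>\epsilon$, and so
$\diam(R)\ge\bar r$. Any $d$ successive bisections at least halve the longest
side. The search tree is thus binary and of bounded depth, hence finite.
\end{proof}

\subsection{Time Complexity}

Proposition \ref{prop:gap} turns any rate for the mean and variance bounds into
a rate for the algorithm. Let $\epsilon<1$, measure diameters in the
$\ell_\infty$ norm, and suppose that $w(B_R)\le C\diam(R)$. Let $k\ge0$ be the
least integer with $2^{-k}C\diam(T)\le\epsilon/2$. No box at depth $kd$ is
split, so the number of bisections is less than
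$2^{kd}\le\max\{1,\,4C\diam(T)/\epsilon\}^d$.

\section{Conclusion}

We proved the convergence theorem for adversarial robustness bounds of GPs by
placing one explicit function below all the Gaussian densities admitted on a
region. The error is at most the height of the partition plus the relative width
of the mean and variance bounds. The argument leaves the bounds themselves
unchanged, and our estimate of the cost of refinement remains exponential in the
input dimension.

\appendix
\section{Additional Results and Proofs}\label{app:extra}

\subsection{Multi-class Classification}\label{app:multi}

\citet{patane2021} remark that their theorem extends to $m$ classes. We show
that Equation \eqref{eq:key} gives this convergence as well. Let $\sigma_i$ be
the $i$th softmax component. Let $p_x$ be the latent Gaussian density on
$\mathbb{R}^m$, with mean and positive definite covariance continuous in $x$,
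and let $\pi_i(x)=\int\sigma_i p_x$. Write
\[
  p_x(\xi)=\prod_{k=1}^m\N\big(\xi_k\,|\,\theta_k(x,\xi_{k+1},\dots,\xi_m)\big),
\]
where the continuous function $\theta_k$ gives the conditional mean and variance
of the $k$th coordinate. For a bounded cell $S=I_1\times\dots\times I_m$ of a
grid, let $B_k=B_k(R,I_{k+1},\dots,I_m)$ be a rectangle that encloses $\theta_k$
on $R\times I_{k+1}\times\dots\times I_m$. Their multi-class bound is
\begin{equation}\label{eq:multi}
  \pi^L_{\min,i}(R)=\sum_S q_S\inf_S\sigma_i,\qquad
  q_S=\prod_{k=1}^m\,\min_{\theta\in B_k}\int_{I_k}\N(t\,|\,\theta)\,dt .
\end{equation}
We sum over bounded cells only, since valid non-negative terms for the other
cells can only reduce the gap.

In place of Equation \eqref{eq:hyp}, we assume that the side lengths of $B_k$
tend to zero with $\diam(R)$ and the lengths of $I_{k+1},\dots,I_m$, uniformly
while these intervals stay in a bounded set. Interval evaluation of $\theta_k$
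from convergent mean and covariance bounds has this property. Indeed, the
components of $\theta_k$ are ratios of polynomials whose denominator, a
principal minor of the covariance, is bounded away from zero on $T$.

\begin{proposition}
For every $\epsilon\in(0,1)$ there are a grid and $\bar r>0$ such that
$0\le\pi_i(x)-\pi^L_{\min,i}(R)\le\epsilon$ whenever $x\in R\subseteq T$ and
$\diam(R)<\bar r$.
\end{proposition}

\begin{proof}
Put $\delta=\epsilon/(2m+1)$. Choose compact intervals $J_m,\dots,J_1$, in this
order, so that $\N(\cdot\,|\,\theta_k)$ has mass at most $\delta$ outside $J_k$
at every point of $T\times J_{k+1}\times\dots\times J_m$. This is possible
because $\theta_k$ is bounded on that compact set. The conditional variances
depend on $x$ alone and are bounded away from zero. So for a fine enough grid on
$J=J_1\times\dots\times J_m$ and all small enough $R$, every $B_k$ has
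$w(B_k)\le\delta$, and $\sigma_i$ varies by at most $\delta$ on each cell.

The function $g_{B_k}$ of Lemma \ref{lem:minorant} has integral at least
$1-\delta$ and lies below a density with mass at most $\delta$ outside $J_k$.
Hence $\int_{J_k}g_{B_k}\ge1-2\delta$. On each cell $S$ of $J$ set
$g(\xi)=\prod_k g_{B_k}(\xi_k)$ and $\usig=\inf_S\sigma_i$, and outside $J$ set
$g=0$ and $\usig=\sigma_i$. Then $0\le g\le p_x$ and $\int_S g\le q_S$. As $B_k$
depends only on the intervals that contain $\xi_{k+1},\dots,\xi_m$, integrating
out $\xi_1,\dots,\xi_m$ in turn gives
\[
  q_S\le\int_S p_x\qquad\text{and}\qquad
  \int g\ge(1-2\delta)^m\ge1-2m\delta .
\]
Thus $\int\usig g\le\pi^L_{\min,i}(R)\le\int\sigma_i p_x$, and Equation
\eqref{eq:key}, with $\delta$ in place of $h(\mathcal{S})$, bounds the gap by
$\delta+2m\delta=\epsilon$.
\end{proof}

\subsection{Vanishing Variance}\label{app:degenerate}

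We return to two classes and allow $\bar\Sigma(x)=0$. We read
$\N(\cdot\,|\,\mu,0)$ as the point mass at $\mu$, and take the minima in
Equation \eqref{eq:bounds} over the part of $B_R$ where $\Sigma\ge0$. The
inequality $\piL(R)\le\pi(\bar x)$ still holds, cell by cell. Let
\[
  Z=\{\bar\mu(x): x\in T,\ \bar\Sigma(x)=0\}.
\]

\begin{proposition}
Assume Equation \eqref{eq:hyp}. If $Z$ has empty interior, the conclusion of
Theorem \ref{thm:main} holds for every choice of the points $\bar x$. If
$\sigma$ is strictly increasing, this condition on $Z$ is also necessary.
\end{proposition}

\begin{proof}
Suppose that $Z$ has empty interior, and let $\epsilon<1$. By slightly moving
the cuts of a partition of height at most $\epsilon/4$, we obtain one of height
at most $\epsilon/2$ whose set $E$ of cuts avoids $Z$. We may take $E$
non-empty. The function $\max\{\bar\Sigma(x),\dist(\bar\mu(x),E)/2\}$ is
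continuous and positive on $T$, so it exceeds some $\eta>0$. Put
$v=\min\{\eta,\epsilon\eta^2/4\}$.

Boxes with $\Sigma^U_R\ge v$ are handled by the proof of Theorem
\ref{thm:main}, with $v$ in place of $\min_T\bar\Sigma$. If $\Sigma^U_R<v$, then
$\dist(\bar\mu(\bar x),E)>2\eta$. For small $R$ we have
$\mu^U_R-\mu^L_R\le\eta$, so $[\mu^L_R,\mu^U_R]$ lies in one cell $S_l$, at
distance more than $\eta$ from its ends. Chebyshev's inequality gives
$q_l\ge1-\epsilon/4$. Therefore
\[
  \sigma(a_l)-\epsilon/4\;\le\;\piL(R)\;\le\;\pi(\bar x)
  \;\le\;\sigma(b_l)+\epsilon/4 ,
\]
and the gap is at most $\epsilon$.

Conversely, let $\sigma$ be strictly increasing and $[u,u']\subseteq Z$ with
$u<u'$, and fix any partition. If no cut lies in $(u,u')$, take $\bar x$ with
mean $u'$ and variance zero. On any box containing $\bar x$, only the cell of
$u'$ can have $q_l>0$, so the gap is at least $\sigma(u')-\sigma(u)$. If a cut
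$c$ lies in $(u,u')$, take points $x_n$ of variance zero whose means decrease
strictly to $c$, and pass to a subsequence with a limit $\bar x$. Arbitrarily
small boxes contain both $\bar x$ and some $x_n$, whose point masses lie in
different cells. On such a box every $q_l$ vanishes, and the gap is
$\sigma(c)>\sigma(u)>0$. Hence no partition works when
$\epsilon<\min\{\sigma(u),\,\sigma(u')-\sigma(u)\}$.
\end{proof}

\end{document}
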